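# Minimax widths of confidence intervals and sequences for the mean when the conditional moment is unbounded

Claude

*Autonomous unpublished manuscript*

**Abstract.** Catoni-type confidence sequences (CSs) for a constant conditional mean have width of order $((\log(1/\delta)+\log\log t)/t)^{\alpha/(1+\alpha)}$ when the conditional absolute central moment $V_t$ of order $1+\alpha$, $\alpha\in(0,1]$, has a known almost sure bound. We replace this bound by $\mathsf E\,\Phi(V_t)\le1$, where $\Phi$ is any known Young function.

For $\delta<1/8$ and $t\ge12\lceil\log_2(1/\delta)\rceil$, we find the minimax width at time $t$ up to absolute constants. A series test decides which rates $w_t$ a CS can attain, provided that $t^\sigma w_t$ is eventually nonincreasing for some $\sigma>0$. The usual rates survive only if the condition forces $V_t$ to be bounded. If $\|V_t\|_r\le\nu$ with $1<r<\infty$, the fixed-time minimax width is asymptotic to
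$$
\big(\nu\,\delta^{-1/r}\big)^{\frac1{1+\alpha}}\left(\frac{\log\log(1/\delta)}{t\,\log\frac r{r-1}}\right)^{\frac\alpha{1+\alpha}}
$$
as $\delta\to0$ and $t/\log\log(1/\delta)\to\infty$. The iterated logarithm of $1/\delta$ comes from feedback between the observations and their conditional moments.

*Keywords:* Heavy-tailed distribution, Confidence sequence, Martingale differences, Minimax lower bound, Stitching method.

## 1. Introduction

Sequential inference on a heavy-tailed mean usually assumes that a conditional moment of the observations never exceeds a known constant. Common models of random volatility violate this assumption. This paper determines how the best possible width changes when the assumption is weakened. We recall the known guarantees, discuss related lower bounds, and then summarize the results.

Throughout, $\alpha\in(0,1]$, $p=1+\alpha$ and $q=p/\alpha$, so that $1/p+1/q=1$. We write $x\asymp y$ if $x/y$ stays between two positive constants, and $x\sim y$ if $x/y\to1$. The width of an interval $I$ is $|I|$, the positive part of $x$ is $x_+$, and $f^{\circ n}$ is the $n$-th iterate of $f$. Conditional expectation given $\mathcal F_t$ is denoted by $\mathsf E_t$.

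### 1.1. Confidence sequences and conditional moment bounds

Let $X_1,X_2,\ldots$ be adapted to a filtration $\{\mathcal F_t\}$ and have constant conditional mean $\mu$. Put
$$V_t=\mathsf E_{t-1}|X_t-\mu|^p .$$

**Definition 1.1 (Confidence sequence).** Intervals $\mathrm{CI}_t$, with endpoints measurable in $X_1,\ldots,X_t$, form a $(1-\delta)$-CS over a class of laws if $\mathsf P[\mu\in\mathrm{CI}_t\text{ for all }t]\ge1-\delta$ under every law in the class. □

Wang and Ramdas (2023) built CSs from the estimators of Catoni (2012) and Chen et al. (2021), assuming that $V_t\le\nu$ almost surely. Under the same assumption, Wei, Stoyanov, Chen and Chen (2024) combined the calibration of Bhatt et al. (2022) with the stitching method of Howard et al. (2021). Their width bound has shrinkage rate $(\log\log t/t)^{1/q}$ as $t\to\infty$ and growth rate $(\log(1/\delta))^{1/q}$ as $\delta\to0$. Fang et al. (to appear) and Whitehouse et al. (2024) obtain related bounds.

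Wei et al. note that their supermartingale argument may fail if the bound on $V_t$ is violated with positive probability. This leaves open whether another argument, or another procedure, could keep their rates under a weaker assumption.

### 1.2. Relation to lower bounds and martingale inequalities

For i.i.d. observations, Devroye et al. (2016) proved the fixed-time lower bound of order $(\log(1/\delta)/t)^{1/q}$. Van Parys and Zwart (2026) found its sharp constant and treated general moment functions. Their extension to martingales again assumes an almost sure bound on the conditional moment.

Duchi and Haque (2024) proved iterated-logarithm lower bounds for regular i.i.d. models, and Fang et al. proved lower bounds for particular Catoni-type constructions. Lesigne and Volný (2001) obtained optimal large deviation bounds for martingales under unconditional moment assumptions. Those bounds concern the sample mean only. We know of no earlier minimax width for the classes between an almost sure bound and an unconditional one.

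Several ideas below are borrowed. The fixed-time lower bounds use Le Cam's two-point method. Encoding a sequence of tests in the digits of $\mu$ follows Duchi and Haque. Our deviation inequality uses the queueing recursion of Lindley (1952), and its induction over levels resembles the layered induction of Azar et al. (1999). The estimators are built from that of Huber (1964) and from the trimmed mean; see Lugosi and Mendelson (2021) for the latter.

### 1.3. Our contributions

We assume that $\mathsf E\,\Phi(V_t)\le1$ for all $t$, with $\Phi$ a known Young function. The results are expressed through
$$g(t,\delta)=v(\delta)^{1/p}\big(N(\delta)/t\big)^{1/q}.$$
Here $v(\delta)=\Phi^{-1}(1/\delta)$, and $N(\delta)$ is the number of steps of an explicit recursion (Definition 2.2).

◊ For $\delta<1/8$ and $t\ge12N(\delta)$, the fixed-time minimax width lies between $g/16$ and $48g$. A retuned Catoni-type estimator gives the upper bound (Theorem 3.1).

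◊ If $t^\sigma w_t$ is eventually nonincreasing for some $\sigma>0$, then a CS of width $\mathcal O(w_t)$ exists exactly when $g(2^k,\delta_k)=\mathcal O(w_{2^k})$ for a summable sequence $\{\delta_k\}$ (Theorem 3.2).

◊ Each of the two rates of Wei et al. is attainable over the class if and only if $\Phi$ forces an almost sure bound on $V_t$ (Corollary 3.5).

◊ Under a growth condition that covers $L^r$ bounds with $1<r<\infty$ and bounds of lognormal type, the fixed-time minimax width is $(1+o(1))g$ as $\delta\to0$ and $t/N(\delta)\to\infty$ (Theorem 3.6).

All lower bounds are worst-case statements over classes that contain nonstationary processes. The exact constant is obtained at a fixed time only.

## 2. Problem set-up and preliminaries

### 2.1. Problem set-up

A *Young function* is a convex, left-continuous $\Phi:[0,\infty)\to[0,\infty]$ with $\Phi(0)=0$ that is neither identically $0$ nor identically $\infty$ on $(0,\infty)$. Our assumptions are as follows.

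**(A1)** $\mathsf E_{t-1}X_t=\mu$ for all $t$, where $\mu\in\mathbb R$ is unknown.

**(A2$_\Phi$)** $\mathsf E\,\Phi(V_t)\le1$ for all $t$, where $\alpha$ and $\Phi$ are known.

The variables $V_t$ are not observed. If $\Phi=0$ on $[0,\nu]$ and $\Phi=\infty$ elsewhere, we recover the assumption $V_t\le\nu$, which Wei et al. call (A2). If $\Phi(x)=x/\nu$, we obtain the unconditional bound $\mathsf E|X_t-\mu|^p\le\nu$.

Put $\|V\|_\Phi=\inf\{\lambda>0:\mathsf E\,\Phi(V/\lambda)\le1\}$, so that (A2$_\Phi$) reads $\|V_t\|_\Phi\le1$. This norm is countably subadditive on nonnegative variables, and conditional expectation does not increase it. Hence both assumptions pass from any filtration to the natural one, and we may allow a nontrivial $\mathcal F_0$ in constructions.

Let $\mathcal M_\Phi$ be the class of laws satisfying (A1) and (A2$_\Phi$). The *minimax width* $W(t,\delta)$ is the infimum of all $w$ for which some interval $\mathrm{CI}_t$ satisfies
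$$\mathsf P\big[\mu\in\mathrm{CI}_t\text{ and }|\mathrm{CI}_t|\le w\big]\ge1-\delta\quad\text{for all }\mathsf P\in\mathcal M_\Phi .$$
Random widths are allowed. If coverage and a width bound each hold with probability $1-\delta$, that bound is at least $W(t,2\delta)$.

**Example 2.1.** Let $\alpha<1$, let $\varepsilon_t$ be i.i.d. Student variables with two degrees of freedom, and set
$$X_0=\mu,\qquad X_t=\mu+(1+|X_{t-1}-\mu|)^{1/2}\varepsilon_t .$$
Then $V_t=\mathsf E|\varepsilon_1|^p(1+|X_{t-1}-\mu|)^{p/2}$ is unbounded for $t\ge2$, so (A2) fails.

Take $r\in[2/p,4/p)$, $s=pr/2$ and $m=\|\varepsilon_1\|_s<\infty$. Since $\|X_t-\mu\|_s\le m(1+\|X_{t-1}-\mu\|_s)^{1/2}$, induction gives $\|X_t-\mu\|_s\le m^2+1$. Thus (A2$_\Phi$) holds with $\Phi(x)=(x/\nu)^r$ and $\nu=\mathsf E|\varepsilon_1|^p(m^2+2)^{p/2}$. □

### 2.2. The cascade length

For $s>0$ define
$$v(s)=\max\{x:\Phi(x)\le1/s\},\qquad\varphi(s)=s\,v(s),$$
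and put $\varphi(0)=0$. The function $v$ is positive, finite and nonincreasing. The generalized inverse of $\Phi$ is concave, so $\varphi$ is concave. Being nonnegative on $[0,\infty)$, it is also nondecreasing. Jensen's inequality, applied conditionally on an event $A$, gives
$$\mathsf E[V_t\mathbf 1_A]\le\varphi(\mathsf P(A)).\tag{2.1}$$

**Definition 2.2 (Cascade length).** For $\delta\in(0,1)$ and $c>0$, let
$$f_c(s)=\frac12\min\Big\{s,\ \frac{c\,\varphi(s)}{v(\delta)}\Big\},\qquad N_c(\delta)=\min\{n:f_c^{\circ n}(1)\le\delta\}.$$
The *cascade length* is $N(\delta)=N_1(\delta)$. It is the number of steps needed by
$$s_0=1,\qquad s_{j+1}=s_j\,\frac{v(s_j)}{2v(\delta)}\tag{2.2}$$
to reach $(0,\delta]$. We put $g(t,\delta)=v(\delta)^{1/p}(N(\delta)/t)^{1/q}$. □

When the arguments are clear, we write $v$, $N$ and $g$ for $v(\delta)$, $N(\delta)$ and $g(t,\delta)$.

For $j<N$, the ratio $s_{j+1}/s_j$ lies between $v(1)/(2v(\delta))$ and $1/2$. Therefore
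$$\frac{\log(1/\delta)}{\log(2v(\delta)/v(1))}\le N(\delta)\le\lceil\log_2(1/\delta)\rceil .\tag{2.3}$$
Replacing $\delta$ by $\delta/2$ does not increase $f_1$, and each application of $f_1$ at least halves its argument. With the monotonicity of $\varphi$, this yields
$$v(\delta/2)\le2v(\delta),\qquad N(\delta/2)\le N(\delta)+1,\qquad g(t,\delta/2)\le2g(t,\delta).\tag{2.4}$$

### 2.3. Influence function

We use Huber's function $\psi(x)=\max\{-1,\min\{x,1\}\}$. It is of Catoni type, since
$$-\log(1-x+|x|^p)\le\psi(x)\le\log(1+x+|x|^p).$$
For $\theta>0$, let $\widehat\mu(\theta)$ be the midpoint of the interval of solutions $m$ of $\sum_{i\le t}\psi(\theta(X_i-m))=0$.

For $0\le a\le1/2$, put $\chi_a(y)=\frac23(\psi(y-a)+a)$. By monotonicity,
$$\widehat\mu(\theta)\ge\mu+a/\theta\quad\Longrightarrow\quad\sum_{i\le t}\chi_a(\theta(X_i-\mu))\ge\tfrac23at .\tag{2.5}$$
The number $\frac32\chi_a(y)$ is the projection of $y$ onto $[a-1,a+1]$. Hence $|\chi_a(y)|\le\min\{1,\frac23|y|\}$ and $\frac32\chi_a(y)-y\le(|y|-\frac12)_+\le|y|^p$. It follows that every centered $Y$ satisfies
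$$\mathsf E\chi_a(Y)\le\tfrac23\mathsf E|Y|^p,\qquad\mathsf E\chi_a(Y)^2\le\tfrac23\mathsf E|Y|^p .\tag{2.6}$$
In the same way,
$$|\mathsf E\psi(Y)|\le\mathsf E|Y|^p,\qquad\mathsf E\psi(Y)^2\le\mathsf E|Y|^p .\tag{2.7}$$

### 2.4. A deviation inequality

The following lemma takes the place of the exponential supermartingales used under (A2).

**Lemma 2.3.** *Let $\gamma>0$, and let $f:[0,1]\to[0,1]$ be concave and nondecreasing. Let $\xi_i$ be adapted with $|\xi_i|\le1$. Let $U_i\ge0$ be predictable, with $\mathsf E[U_i\mathbf 1_A]\le\gamma f(\mathsf P(A))$ for all $A\in\mathcal F_{i-1}$. Assume one of the following:*

*(a) $\xi_i\ge0$ and $\mathsf E_{i-1}\xi_i\le U_i$ for all $i$, and $\ell=1$;*

*(b) $(\mathsf E_{i-1}\xi_i)_++\frac12\mathsf E_{i-1}\xi_i^2\le U_i$ for all $i$, and $\ell=2$.*

*Then, for all integers $t,n\ge1$,*
$$\mathsf P\Big[\sum_{i\le t}\xi_i\ge2\gamma t+\ell n\Big]\le f^{\circ n}(1).$$

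*Proof.* Let $H(x)=x_+$ in case (a), and $H(x)=\int_0^{x_+}\min\{y,1\}\,dy$ in case (b). In both cases $H$ is nondecreasing, vanishes on $(-\infty,0]$, and has slope $1$ on $[\ell-1,\infty)$. For every real $x$,
$$\mathsf E_{i-1}H(x-\gamma+\xi_i)\le H(x-\gamma)+U_i\mathbf 1\{x>\gamma-1\}.$$
Indeed, the left side is zero if $x\le\gamma-1$. Otherwise use $H(y+\xi)\le H(y)+\xi$ in case (a), and $H(y+\xi)\le H(y)+H'(y)\xi+\xi^2/2$ with $0\le H'\le1$ in case (b). We also have
$$H(x-\gamma)\le H(x)-\gamma\mathbf 1\{x>\gamma-1+\ell\}.$$

Define $Q_0=0$ and $Q_i=(Q_{i-1}+\xi_i-\gamma)_+$. For $j\ge0$ put
$$a_j=\frac1t\sum_{i\le t}\mathsf P[Q_{i-1}>j\ell+\gamma-1].$$
With $x=Q_{i-1}-j\ell$ we have $H(Q_i-j\ell)=H(x-\gamma+\xi_i)$. Apply the two inequalities above, take expectations and sum over $i$. Concavity of $f$ gives
$$\mathsf EH(Q_t-j\ell)+\gamma t\,a_{j+1}\le\gamma t\,f(a_j).$$
Since $a_0\le1$, induction gives $a_j\le f^{\circ j}(1)$. Taking $j=n-1$, we obtain
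$$\mathsf EH(Q_t-(n-1)\ell)\le\gamma t\,f^{\circ n}(1).$$
On the event in the statement, $Q_t\ge\sum_{i\le t}\xi_i-\gamma t\ge\gamma t+\ell n$, so $H(Q_t-(n-1)\ell)\ge\gamma t$. Markov's inequality completes the proof. □

We also use two classical inequalities. If $M$ is a martingale with $M_0=0$, increments bounded in absolute value by $K$, and predictable variation $\langle M\rangle$, then for $x,y>0$ (Freedman, 1975)
$$\mathsf P[M_t\ge x,\ \langle M\rangle_t\le y]\le\exp\{-x^2/(2y+2Kx)\}.\tag{2.8}$$
Independent centered variables satisfy (von Bahr and Esseen, 1965)
$$\mathsf E\Big|\sum_kY_k\Big|^p\le2\sum_k\mathsf E|Y_k|^p .\tag{2.9}$$

### 2.5. Bursts and cascades

The lower bounds compare two processes. A *burst* has a positive mean, carried by rare upward jumps. A *cascade* has mean zero and tries to copy those jumps. Each copied jump makes its path rarer. This permits a larger conditional moment, so the next jump is easier to copy.

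Fix $\delta\in(0,1)$, $c,d>0$ and $\rho_1,\ldots,\rho_t\in(0,1]$. Put
$$s_j=f_c^{\circ j}(1),\qquad h_j=\mathbf 1_{(0,s_j]}-\mathbf 1_{(s_j,2s_j]},\qquad\lambda_i=\frac{d^p\rho_i^{-\alpha}}{v(\delta)} .$$
Let $\Upsilon$ be uniform on $(0,1]$ and let $B_i$ be Bernoulli$(\rho_i)$, all independent. With $J_i=B_1+\cdots+B_i$, define for $i\le t$
$$Z_i^{\rm b}=dB_i/\rho_i,\qquad Z_i^{\rm c}=Z_i^{\rm b}\,h_{J_{i-1}+1}(\Upsilon).$$
After time $t$, set $Z^{\rm b}_i=d$ and $Z^{\rm c}_i=0$.

**Lemma 2.4.** *(a) The burst $Z^{\rm b}$ has conditional mean $d$, and $V_i\le(1+\rho_i^\alpha)\lambda_iv(\delta)$ for $i\le t$.*

*(b) The cascade $Z^{\rm c}$ has conditional mean $0$, and $\|V_i\|_\Phi\le c\lambda_i$ for $i\le t$.*

*(c) On $\{J_t\le n,\ \Upsilon\le s_n\}$, the two processes agree up to time $t$.*

*Proof.* Part (a) follows from $\mathsf E|Z^{\rm b}_i-d|^p\le\rho_i(d/\rho_i)^p+d^p$. Part (c) holds because $h_1=\cdots=h_n=1$ on $(0,s_n]$.

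For (b), use the filtration generated by the pairs $(B_i,Z_i^{\rm c})$, and work on $\{J_{i-1}=j\}$. The past reveals $B_1,\ldots,B_{i-1}$ and $h_1(\Upsilon),\ldots,h_j(\Upsilon)$. The latter all equal $1$ exactly when $\Upsilon\le s_j$. If $\Upsilon>s_j$, then $Z_i^{\rm c}=0$, because $2s_{j+1}\le s_j$. If $\Upsilon\le s_j$, then $\Upsilon$ is conditionally uniform on $(0,s_j]$.

Thus $Z_i^{\rm c}$ is conditionally symmetric, and
$$V_i=d^p\rho_i^{-\alpha}\,\frac{2s_{j+1}}{s_j}\,\mathbf 1\{\Upsilon\le s_j\}\le c\lambda_i\,v(s_j)\,\mathbf 1\{\Upsilon\le s_j\}.$$
Since $J_{i-1}$ and $\Upsilon$ are independent,
$$\mathsf E\,\Phi\big(V_i/(c\lambda_i)\big)\le\sum_j\mathsf P[J_{i-1}=j]\,s_j\,\Phi(v(s_j))\le1 .\qquad\square$$

**Lemma 2.5.** *Suppose that $\sum_{i\le t}\rho_i\le N(\delta)/2$. There are processes $Z^0$ and $Z^1$ on one probability space, with conditional means $0$ and $d$ in their own natural filtrations, that agree up to time $t$ with probability at least $\delta/2$. Both satisfy $\|V_i\|_\Phi\le2\lambda_i$ and $\mathsf E|Z_i|\le d$ for $i\le t$, and both equal their means after time $t$.*

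*Proof.* Take $c=1$ and $Z^0=Z^{\rm c}$. Let $Z^1=Z^{\rm b}$ on $\{\Upsilon\le\delta\}$, and $Z^1\equiv d$ otherwise. If this event is placed in $\mathcal F_0$, then $Z^1$ has $V_i\le2\lambda_iv(\delta)\mathbf 1\{\Upsilon\le\delta\}$, whose norm is at most $2\lambda_i$. The bounds pass to the natural filtrations.

Since $s_{N-1}>\delta$, the processes agree on $\{J_t\le N-1,\ \Upsilon\le\delta\}$. By Markov's inequality, this event has probability at least $\delta/2$. □

## 3. Main results and proofs

We begin with a fixed time. The constants do not depend on $\alpha$ or $\Phi$.

**Theorem 3.1 (Minimax width).** *Let $\Phi$ be a Young function, $\delta\in(0,1)$ and $t\ge12N(\delta)$. With $\theta=(N/(4tv))^{1/p}$, every law in $\mathcal M_\Phi$ satisfies*
$$\mathsf P\big[|\widehat\mu(\theta)-\mu|\ge24\,g(t,\delta)\big]\le\delta .$$
*If also $\delta<1/8$, then*
$$g(t,\delta)/16\le W(t,\delta)\le48\,g(t,\delta).$$

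*Proof.* Put $a=6N/t\le1/2$ and $\xi_i=\chi_a(\theta(X_i-\mu))$. By (2.1) and (2.6), Lemma 2.3(b) applies with
$$U_i=\theta^pV_i,\qquad\gamma=N/t,\qquad f(s)=\varphi(s)/(4v).$$
Comparison with (2.2) gives $f^{\circ j}(1)\le s_j/2$ for $1\le j\le N$. Since $\frac23at=2\gamma t+2N$, relation (2.5) yields
$$\mathsf P[\widehat\mu(\theta)\ge\mu+a/\theta]\le f^{\circ N}(1)\le\delta/2 .$$
Here $a/\theta=6\cdot4^{1/p}g\le24g$. The other tail is symmetric, which proves the upper bounds.

For the lower bound, apply Lemma 2.5 at level $8\delta$, with $\rho_i=N(\delta)/(8t)$ and $d=g(t,\delta)/16$. By (2.4), $N(\delta)\le4N(8\delta)$, so the condition of that lemma holds. Also $v(8\delta)\ge v(\delta)/8$, so
$$2\lambda_i\le16\cdot8^\alpha(d/g)^p\le1 .$$
Both processes therefore belong to $\mathcal M_\Phi$, and they agree up to time $t$ with probability at least $4\delta$. An interval of width less than $d$ cannot contain both $0$ and $d$. For $w<d$, the event in the definition of $W$ thus fails with probability at least $2\delta$ under one of the two laws. □

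The next theorem shows that stitching these intervals loses nothing in the rate.

**Theorem 3.2 (Series test).** *Let $\Phi$ be a Young function. Let $w_t>0$ be such that $t^\sigma w_t$ is eventually nonincreasing for some $\sigma>0$. Consider the condition*
$$g(2^k,\delta_k)=\mathcal O(w_{2^k})\quad\text{for some }\delta_k\in(0,1)\text{ with }\textstyle\sum_k\delta_k<\infty .\tag{S}$$

*(a) If (S) holds, then for every $\delta\in(0,1)$ there is a $(1-\delta)$-CS over $\mathcal M_\Phi$ whose widths are deterministic and $\mathcal O(w_t)$ as $t\to\infty$.*

*(b) If (S) fails, then for every sequence of estimators $\widehat\mu_t$ there is a law in $\mathcal M_\Phi$ under which $\limsup_t|\widehat\mu_t-\mu|/w_t=\infty$ almost surely. For every $(1-\delta)$-CS over $\mathcal M_\Phi$, there is a law in $\mathcal M_\Phi$ under which $\limsup_t|\mathrm{CI}_t|/w_t=\infty$ with probability at least $1-\delta$.*

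For part (b) we superpose one pair from Lemma 2.5 for each time scale. Put $\kappa=((1-2^{-\alpha/2})/16)^{1/p}$.

**Lemma 3.3.** *Let $\mathcal K\subset\mathbb N$. For $k\in\mathcal K$, let $\delta_k\in(0,1)$ and $d_k>0$ satisfy*
$$N(\delta_k)^2\le2^k,\qquad d_k\le\kappa\,g(2^k,\delta_k),\qquad d_l\le d_k/4\ \text{ for all }l\in\mathcal K\text{ with }l>k .$$
*There are laws $\mathsf P_\omega\in\mathcal M_\Phi$, indexed by $\omega\in\{0,1\}^{\mathcal K}$, with the following property. If $\omega$ consists of independent fair bits, then for all estimators and every finite $\mathcal K'\subset\mathcal K$,*
$$\mathsf P\big[|\widehat\mu_{2^k}-\mu|<d_k/3\text{ for all }k\in\mathcal K'\big]\le\prod_{k\in\mathcal K'}(1-\delta_k/4).$$

*Proof.* For each $k\in\mathcal K$, independently, take the pair $(Z^0_k,Z^1_k)$ of Lemma 2.5 with $t=2^k$, level $\delta_k$, gap $d_k$ and
$$\rho_i=\frac{N(\delta_k)}{4\sqrt{i\,2^k}} .$$
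These numbers are at most $1$ and sum to at most $N(\delta_k)/2$. The conditional moments of either process satisfy
$$\|V_{k,i}\|_\Phi\le8\kappa^p(i/2^k)^{\alpha/2}\,\mathbf 1\{i\le2^k\}.$$

Let $\mathsf P_\omega$ be the law of $X_i=\sum_kZ^{\omega_k}_{k,i}$. The series converges almost surely and in $L^1$, because $\sum_kd_k<\infty$. In the filtration generated by the summands, the conditional mean is $\mu=\sum_k\omega_kd_k$, and the summands are conditionally independent. By (2.9) and Fatou's lemma, $V_i\le2\sum_kV_{k,i}$. Hence
$$\|V_i\|_\Phi\le16\kappa^p\sum_{k:\,2^k\ge i}(i/2^k)^{\alpha/2}\le1,$$
and $\mathsf P_\omega\in\mathcal M_\Phi$.

If two sequences $\omega$ differ at $k$, and first differ at $l\le k$, their means differ by at least $\frac23d_l\ge\frac23d_k$. So there is a function $\widehat\omega_k$ of $\widehat\mu_{2^k}$ that equals $\omega_k$ whenever $|\widehat\mu_{2^k}-\mu|<d_k/3$.

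Now let $\omega$ be random. Put $\mathbf Z_k=(Z^{\omega_k}_{k,i})_{i\le2^k}$ and $m_k=\max_x\mathsf P[\omega_k=x\mid\mathbf Z_k]$. The pairs $(\omega_k,\mathbf Z_k)$ are independent. The two conditional laws of $\mathbf Z_k$ are within total variation distance $1-\delta_k/2$, so $\mathsf Em_k\le1-\delta_k/4$.

Let $\mathcal H_k$ be generated by all the $\mathbf Z_l$ and by the bits $\omega_l$ with $l<k$. The observations $X_1,\ldots,X_{2^k}$ are $\mathcal H_k$-measurable, so
$$\mathsf P[\widehat\omega_k=\omega_k\mid\mathcal H_k]\le m_k .$$
All the $m_l$, and the events $\{\widehat\omega_l=\omega_l\}$ with $l<k$, are also $\mathcal H_k$-measurable. Condition successively, starting from the largest element of $\mathcal K'$. This bounds the probability in the statement by $\mathsf E\prod_{\mathcal K'}m_k=\prod_{\mathcal K'}\mathsf Em_k$. □

*Proof of Theorem 3.2.* (a) We have $g(2^k,\delta_k)\to0$ and $v(\delta_k)\ge v(1)$, so $N(\delta_k)=o(2^k)$. Choose $k_0$ such that $\sum_{k\ge k_0}\delta_k\le\delta$ and $2^{k-1}\ge12N(\delta_k)$ for $k\ge k_0$.

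For $2^{k-1}\le t<2^k$ with $k\ge k_0$, use the interval of Theorem 3.1 based on $2^{k-1}$ observations at level $\delta_k$. At earlier times use $\mathbb R$. The union bound gives coverage, and the width is $48g(2^{k-1},\delta_k)=\mathcal O(w_{2^k})=\mathcal O(w_t)$.

(b) Let $e_k(C)=\inf\{\delta\in(0,1):g(2^k,\delta)\le Cw_{2^k}\}$, with $\inf\varnothing=1$. Since (S) fails, $\sum_ke_k(C)=\infty$ for every $C>0$. Split $\mathbb N$ into consecutive finite blocks such that $\sum e_k(2^{\sigma m/2})\ge1$ over the $m$-th block, and put $C_k=2^{\sigma m/2}$ on that block. Set
$$\delta_k=e_k(C_k)/2,\qquad d_k=\kappa\,C_kw_{2^k}.$$
Then $C_k\to\infty$, $\sum_k\delta_k=\infty$, and $d_{k+1}\le2^{-\sigma/2}d_k$ for all $k$ beyond some $k_1\ge4$.

Discard the indices $k\le k_1$ and those with $\delta_k<2^{-k}$. The remaining $\delta_k$ still have an infinite sum. Among the remaining indices, let $\mathcal K$ be a residue class modulo $\lceil4/\sigma\rceil$ on which the sum is infinite.

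For $k\in\mathcal K$, (2.3) gives $N(\delta_k)^2\le k^2\le2^k$. The inequality $0<\delta_k<e_k(C_k)$ gives $d_k<\kappa g(2^k,\delta_k)$. The spacing of $\mathcal K$ gives $d_l\le d_k/4$ for $l>k$. Thus Lemma 3.3 applies, and its product vanishes over every tail of $\mathcal K$.

Almost surely, therefore, $|\widehat\mu_{2^k}-\mu|\ge\kappa C_kw_{2^k}/3$ infinitely often. By Fubini's theorem, this holds almost surely under some $\mathsf P_\omega$.

For a CS, apply this to the midpoint of $\mathrm{CI}_t$, taken to be $0$ if the interval is empty or unbounded. On the coverage event, $|\mathrm{CI}_t|\ge2|\widehat\mu_t-\mu|$. □

**Remark 3.4 (Joint dependence on time and error level).** Lemma 3.3 also gives a finite-horizon bound. Let $\delta<1/8$. Take $m$ dyadic times, each at least $4^q$ times the preceding one, with the first at least $12\lceil\log_2(m/\delta)\rceil^2$. Theorem 3.1 gives simultaneous coverage $1-\delta$ with widths $48g(t,\delta/m)$.

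Conversely, use the lemma with $\delta_k=8\delta/m$ and $d_k=\kappa g(2^k,\delta_k)$. Its product is at most $e^{-2\delta}<1-\delta$. By (2.4), no procedure can, with probability $1-\delta$ under every law in $\mathcal M_\Phi$, cover $\mu$ and have width below $\kappa g(t,\delta/m)/12$ at all $m$ times. □

We can now answer the question of Section 1.1.

**Corollary 3.5 (Necessity of an almost sure bound).** *For a Young function $\Phi$, the following are equivalent.*

*(i) $\Phi(\nu)=\infty$ for some finite $\nu$, so that (A2$_\Phi$) implies (A2).*

*(ii) For some $\delta\in(0,1)$, a $(1-\delta)$-CS over $\mathcal M_\Phi$ has width $\mathcal O((\log\log t/t)^{1/q})$ almost surely under every law in $\mathcal M_\Phi$.*

*(iii) There is a constant $C$ such that, for every $\delta<1/8$, $W(t,\delta)\le C(\log(1/\delta)/t)^{1/q}$ for all sufficiently large $t$.*

*Proof.* Under (i), $v$ is bounded. Then (2.3) and Theorem 3.1 give (iii), and Theorem 3.2(a) with $\delta_k=(k+2)^{-2}$ gives (ii).

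If (i) fails, then $v(\delta)\to\infty$ as $\delta\to0$. By (2.3),
$$\frac{t\,g(t,\delta)^q}{\log(1/\delta)}\ge\frac{v(\delta)^{1/\alpha}}{\log(2v(\delta)/v(1))}\longrightarrow\infty .$$
Theorem 3.1 then excludes (iii). Condition (S) for the rate in (ii) would force $\log(1/\delta_k)=o(\log k)$, which contradicts summability. So Theorem 3.2(b) excludes (ii). □

We turn to the exact constant, under the following growth condition.

**(R)** $\Phi$ is finite and, for every $\eta\in(0,1)$,
$$\log\frac{\Phi(v(\delta))}{\Phi(\eta\,v(\delta))}=o(N(\delta))\quad\text{as }\delta\to0 .$$

Under (R), $\Phi(v(s))=1/s$ for all $s>0$. The ratio in (R) is at least $1/\eta$ by convexity, so $N(\delta)\to\infty$.

**Theorem 3.6 (Exact constant).** *Assume (R). Then $W(t,\delta)\sim g(t,\delta)$ as $\delta\to0$ and $t/N(\delta)\to\infty$.*

The proof uses the fact that, under (R), the cascade length is insensitive to constant factors in its recursion. This is proved in Appendix A.1.

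**Lemma 3.7.** *Under (R), $N_c(\delta)\sim N(\delta)$ as $\delta\to0$, for every $c>0$.*

*Proof of Theorem 3.6.* The upper bound is proved in Appendix A.2. For the lower bound, fix $\epsilon\in(0,1/10)$. In Lemma 2.4 take
$$c=\epsilon/2,\qquad\rho_i=(1-\epsilon)N/t,\qquad d=(1-2\epsilon)g .$$
Then $\lambda_i\le1-2\epsilon$ and $\rho_i\to0$. By convexity, the cascade has $\mathsf E\,\Phi(V_i)\le\epsilon/2$, and eventually the burst has $\Phi(V_i)\le(1-\epsilon)/\delta$.

Let $\mathsf C$ and $\mathsf B$ be the laws of the cascade and the burst up to time $t$. A prime denotes the image under the reflection $z\mapsto d-z$ of every coordinate. With $\pi=(1+\epsilon/2)\delta$, define
$$\mathsf P_0=(1-\pi)\mathsf C+\pi\mathsf B',\qquad\mathsf P_1=(1-\pi)\mathsf C'+\pi\mathsf B .$$
Place the choice of component in $\mathcal F_0$. The conditional means are $0$ and $d$, and in both cases
$$\mathsf E\,\Phi(V_i)\le\epsilon/2+(1+\epsilon/2)(1-\epsilon)\le1 .$$

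Put $n=N_c(\delta)-2$. Then $s_n>2\delta$, so eventually $(1-\pi)s_n\ge\pi$. Let $\mathsf B_0$ be the restriction of $\mathsf B$ to paths with at most $n$ nonzero terms. Lemma 2.4(c) gives $\mathsf C\ge s_n\mathsf B_0$. Hence both $\mathsf P_0$ and $\mathsf P_1$ dominate the measure $\pi(\mathsf B_0+\mathsf B_0')$, whose mass is $2\pi\,\mathsf P[J_t\le n]$.

By Lemma 3.7, $n\sim N$. The variable $J_t$ has mean $(1-\epsilon)N$ and variance at most $N$, so $\mathsf P[J_t\le n]\to1$. The common mass thus eventually exceeds $2\delta$. As in Theorem 3.1, this gives $W(t,\delta)\ge d=(1-2\epsilon)g$. □

## 4. Examples

The main example is an $L^r$ bound on the conditional moment, as in Example 2.1.

**Corollary 4.1.** *Let $\Phi(x)=(x/\nu)^r$ with $1<r<\infty$. Then*
$$N(\delta)=\left\lceil\frac{\log\big(1+\frac1r\log_2(1/\delta)\big)}{\log\frac r{r-1}}\right\rceil .$$
*As $\delta\to0$ and $t/\log\log(1/\delta)\to\infty$,*
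$$W(t,\delta)\sim\nu^{1/p}\delta^{-1/(pr)}\left(\frac{\log\log(1/\delta)}{t\,\log\frac r{r-1}}\right)^{1/q}.$$
*Moreover, the rate*
$$w_t=t^{-1/q}(\log t\,\log\log t)^{1/(pr)}(\log\log\log t)^\beta$$
*satisfies (S) if and only if $\beta>1/q+1/(pr)$.*

*Proof.* Here $v(s)=\nu s^{-1/r}$. In terms of $z_j=\log_2(s_j/\delta)$, recursion (2.2) becomes $z_{j+1}=(1-1/r)z_j-1$. Thus $z_j+r=(1-1/r)^j(z_0+r)$, which gives $N(\delta)$. The logarithm in (R) equals $r\log(1/\eta)$, so Theorem 3.6 applies.

For small $\delta$, we have $t^{1/q}g(t,\delta)\asymp\delta^{-1/(pr)}(\log\log(1/\delta))^{1/q}$. The inverse of the right side is asymptotic to $y^{-pr}(\log\log y)^{\alpha r}$ as $y\to\infty$. With $y_k=2^{k/q}w_{2^k}\to\infty$, condition (S) is therefore equivalent to the convergence of
$$\sum_ky_k^{-pr}(\log\log y_k)^{\alpha r}.$$
For the stated rate, the terms have order $(\log\log k)^{\alpha r-\beta pr}/(k\log k)$. They are summable exactly when $\beta pr-\alpha r>1$. □

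**Remark 4.2 (The role of feedback).** The factor $(\log\log(1/\delta))^{1/q}$ disappears if all the $V_i$ are $\mathcal F_0$-measurable, even though they remain unobserved. To see this, let $t\ge3r$ and put
$$a=\frac{3r}{2t},\qquad\theta^p=\frac1{2e\,t\,v},\qquad S=\theta^p\sum_{i\le t}V_i .$$
By (2.6), the variables $\xi_i=\chi_a(\theta(X_i-\mu))$ satisfy $\mathsf E_{i-1}e^{\lambda\xi_i}\le\exp(e^\lambda\theta^pV_i)$ for $\lambda\ge0$. Chernoff's bound, with $e^\lambda=1/S$ when $0<S<1$, gives $\mathsf P[\sum_{i\le t}\xi_i\ge r\mid\mathcal F_0]\le eS^r$. This inequality is trivial for the other values of $S$.

Since $e\,\mathsf ES^r\le\delta/2$, relation (2.5) gives a $(1-\delta)$-confidence interval of width $3r(2ev)^{1/p}t^{-1/q}$. □

**Example 4.3 (Lighter tails).** Write $L=\log(1/\delta)$ and $u_j=\log(1/s_j)$.

For $\Phi(x)=e^x-1$, we have $v(\delta)\sim L$. The steps $u_{j+1}-u_j$ are $\mathcal O(\log L)$, and they are bounded once $u_j\ge L/2$. Hence $N\asymp L$.

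For the lognormal-type function $\Phi(x)=\exp\{(\log x)_+^2\}-1$, we have $v(\delta)\sim e^{\sqrt L}$. After the first step, $u_j\ge\sqrt L-1$ and
$$u_{j+1}-u_j=\log2+\sqrt L-\sqrt{u_j}+o(1).$$
Consecutive steps then have ratio $1+o(1)$, uniformly in $j$. Therefore
$$N\sim\int_0^L\frac{du}{\log2+\sqrt L-\sqrt u}\sim\sqrt L\,\log L .$$
The logarithm in (R) is $\mathcal O(\sqrt L)$, so Theorem 3.6 applies to this function. □

| Assumption | $N(\delta)$ | Order of $t^{1/q}\,W(t,\delta)$ |
|---|---|---|
| $V_t\le\nu$ | $\lceil\log_2(1/\delta)\rceil$ | $L^{1/q}$ |
| $\mathsf Ee^{V_t}\le2$ | $\asymp L$ | $L$ |
| $\mathsf E\exp\{(\log V_t)_+^2\}\le2$ | $\sim\sqrt L\log L$ | $e^{\sqrt L/p}(\sqrt L\log L)^{1/q}$ |
| $\mathsf EV_t^r\le\nu^r$, $1<r<\infty$ | $\sim\log L/\log\frac r{r-1}$ | $\delta^{-1/(pr)}(\log L)^{1/q}$ |
| $\mathsf EV_t\le\nu$ | $1$ | $\delta^{-1/p}$ |

*Table 4.1. Growth rates as $\delta\to0$, for $t\ge12N(\delta)$ and $L=\log(1/\delta)$. The first row is the known rate under (A2).*

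## Appendix A. Auxiliary proofs for the exact constant

### A.1. Proof of Lemma 3.7

Let $0<c<c'$ and $\lambda=c'/c$. Clearly $N_c\le N_{c'}$. We have $f_{c'}\le\lambda f_c$, and $f_c(s)/s$ is nonincreasing. By induction, $f_{c'}^{\circ m}\le\lambda^mf_c^{\circ m}$ for every $m$.

Fix $m$, choose $\eta\in(0,1)$ with $c'\eta\le\lambda^{-m}$, and put $s_*=1/\Phi(\eta v(\delta))$. For small $\delta$ this number is finite and exceeds $\delta$. If $s>s_*$, then $v(s)<\eta v(\delta)$, so $f_{c'}(s)\le\lambda^{-m}s$. Consequently
$$f_{c'}^{\circ(m+1)}\le\max\{s_*,\ f_c^{\circ m}\}.$$
Iterating gives $f_{c'}^{\circ j(m+1)}(1)\le\max\{s_*,f_c^{\circ jm}(1)\}$. For $j=\lceil N_c/m\rceil$ the right side is $s_*$.

Each further step at least halves the value, and $\log(s_*/\delta)=o(N)$ by (R). Thus
$$N_c\le N_{c'}\le(1+1/m)N_c+o(N).$$
Take one of $c,c'$ equal to $1$, let $\delta\to0$, and then let $m\to\infty$. □

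### A.2. Proof of the upper bound in Theorem 3.6

We combine two estimators. If the conditional moments stay small, a trimmed mean has error much smaller than $g$. Otherwise its error is at most about $g$, but a rare event has already occurred, and a second estimator based on later data is then accurate enough. Moving the first estimate at most $g/2$ towards the second works in both cases.

**The estimator.** Fix $\epsilon\in(0,1/10)$ and put
$$\eta=\epsilon^3/4,\quad K=(4/\epsilon^2)^{1/\alpha},\quad b=(tv/N)^{1/p},\quad t_1=\lfloor(1-\epsilon)t\rfloor,\quad n_0=\lceil(1+4\epsilon)N\rceil .$$
Note that $g=bN/t$.

Let $\widehat\mu_0$ be the mean of $X_1,\ldots,X_{t_1}$ after the $n_0$ largest and the $n_0$ smallest values are removed. Let $\widehat\mu_1$ be the estimator of Section 2.3 with $\theta=1/(Kb)$, computed from $X_{t_1+1},\ldots,X_t$. Let $\widehat\mu$ be the projection of $\widehat\mu_1$ onto $[\widehat\mu_0-g/2,\ \widehat\mu_0+g/2]$.

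**Notation.** All estimates below are uniform over $\mathcal M_\Phi$. Put $Y_i=(X_i-\mu)/b$ and $T_i=\mathsf E_{i-1}|Y_i|^p=NV_i/(tv)$. Define
$$G=\Big\{\sum_{i\le t}T_i\le(1+\epsilon)N\Big\}.$$
By convexity, $\mathsf E\,\Phi(t^{-1}\sum_{i\le t}V_i)\le1$ and $\Phi((1+\epsilon)v)\ge(1+\epsilon)/\delta$. Hence $\mathsf P(G^c)\le\delta/(1+\epsilon)$.

Call an index $i\le t_1$ *calm* if $V_i\le\eta v$, and *turbulent* otherwise. This classification is predictable. Put
$$\bar Y_i=\begin{cases}\epsilon\,\psi(Y_i/\epsilon),&i\text{ calm},\\ K\psi(Y_i/K),&i\text{ turbulent},\end{cases}\qquad D=\sum_{i\text{ turbulent}}T_i .$$
Since $\Phi(x)/x$ is nondecreasing, $V_i\mathbf 1\{V_i>\eta v\}\le\eta v\,\Phi(V_i)/\Phi(\eta v)$. By (R),
$$\mathsf ED\le N/\Phi(\eta v)=\delta e^{o(N)} .\tag{A.1}$$

**Step 1: calm indices.** We claim that, outside an event of probability $o(\delta)$,
$$\#\{i\text{ calm}:|Y_i|>\epsilon\}\le(1+3\epsilon)N,\qquad\Big|\sum_{i\text{ calm}}\bar Y_i\Big|\le3\epsilon N .\tag{A.2}$$
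Put $U_i=2\epsilon^{-2}T_i\mathbf 1\{i\text{ calm}\}$ and $\gamma=\epsilon N/t$. If $\mathsf P(A)=s$, then (2.1) and the definition of a calm index give
$$\mathsf E[U_i\mathbf 1_A]\le2\epsilon^{-2}\,\frac Nt\,\min\{\eta s,\ \varphi(s)/v\}=\gamma f_{1/\eta}(s).$$

Apply Lemma 2.3(a), up to time $t_1$, to $\xi_i=\mathbf 1\{i\text{ calm},\ |Y_i|>\epsilon\}$. Apply Lemma 2.3(b) to $\xi_i=\pm\psi(Y_i/\epsilon)\mathbf 1\{i\text{ calm}\}$. The moment conditions follow from Markov's inequality and (2.7), respectively.

With $n=\lfloor(1+\epsilon)N\rfloor$, the resulting bounds imply (A.2). Each exceptional probability is at most $\delta\,2^{-(n-N_{1/\eta})}$, which is $o(\delta)$ by Lemma 3.7.

**Step 2: turbulent indices.** We claim that on $G$, outside an event of probability $o(\delta)$,
$$\Big|\sum_{i\text{ turbulent}}\bar Y_i\Big|\le2\epsilon N,\qquad\sum_{i\text{ turbulent}}|\bar Y_i|^p\le D+\epsilon N .\tag{A.3}$$
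By (2.7), the compensator of the first sum has absolute value at most $K^{-\alpha}D$, which is at most $\epsilon N$ on $G$. The compensator of the second sum is at most $D$.

Let $M$ be either compensated sum. Its increments are bounded by $2K^2$, and $\langle M\rangle_{t_1}\le K^2D$. Let $\tau$ be the first time at which $|M|\ge1$. Doob's inequality gives $\mathsf P[\tau\le t_1]\le K^2\,\mathsf ED$.

For large $N$, the event $G\cap\{|M_{t_1}|>\epsilon N\}$ implies that $\tau\le t_1$, that $|M_{t_1}-M_\tau|\ge\epsilon N/2$, and that $\langle M\rangle_{t_1}\le2K^2N$. Apply (2.8) conditionally on $\mathcal F_\tau$. For some $c_1>0$ depending only on $\epsilon$ and $\alpha$, the event has probability at most $2K^2e^{-c_1N}\,\mathsf ED$. This is $o(\delta)$ by (A.1), which proves (A.3).

**Step 3: the trimmed mean.** Assume $G$, (A.2) and (A.3). At most $K^{-p}(D+\epsilon N)\le\epsilon N$ turbulent indices have $|Y_i|>K$. Hence $Y_i\ne\bar Y_i$ for at most $n_0$ indices.

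Similarly, at most $(2+2\epsilon^{-p})N=o(t)$ indices $i\le t_1$ have $|Y_i|>\epsilon$. So eventually at least $2n_0$ of them have $|Y_i|\le\epsilon$.

Let $I_-$ index the $n_0$ smallest of $Y_1,\ldots,Y_{t_1}$. These values are at most $\epsilon$, so $I_-$ is disjoint from $\{i:Y_i>\bar Y_i\}$. Enlarge the latter set to a set $I_+$ of size $n_0$, disjoint from $I_-$, by adding indices with $|Y_i|\le\epsilon$. Then $\bar Y_i\ge-\epsilon$ on $I_+$, and $Y_i\le\bar Y_i$ off $I_+$.

Let $\Sigma$ be the trimmed sum of $Y_1,\ldots,Y_{t_1}$. The $n_0$ largest values sum to at least $\sum_{I_+}Y_i$. Therefore
$$\Sigma\le\sum_{i\notin I_+\cup I_-}\bar Y_i\le\sum_{i\le t_1}\bar Y_i+\epsilon n_0+\sum_{i\in I_-}|\bar Y_i|\le5\epsilon N+2\epsilon n_0+n_0^{1/q}(D+\epsilon N)^{1/p}.$$
The last step uses Hölder's inequality on the turbulent part of $I_-$. By symmetry, the same bound holds for $-\Sigma$.

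Since $\widehat\mu_0-\mu=b\Sigma/(t_1-2n_0)$ and $D\le(1+\epsilon)N$, we eventually have
$$|\widehat\mu_0-\mu|\le\big((D/N+\epsilon)^{1/p}+C\epsilon\big)g,\tag{A.4}$$
where $C$ is an absolute constant.

**Step 4: the second estimator.** Let $A=\{D>\epsilon N\}\in\mathcal F_{t_1}$. By (A.1), $\mathsf P(A)\le\delta e^{o(N)}$.

Put $a=\epsilon N/(Kt)$ and $y=\epsilon^2N/(3K)$. If $\widehat\mu_1\ge\mu+\epsilon g$, then (2.5) gives
$$\sum_{t_1<i\le t}\chi_a(Y_i/K)\ge\tfrac23a(t-t_1)\ge2y .$$
On $G$, (2.6) bounds both the compensator and the predictable variation of this sum by $\frac43K^{-p}N=y$. Apply (2.8) conditionally on $\mathcal F_{t_1}$, and treat the other tail symmetrically. We obtain
$$\mathsf P\big[A\cap G\cap\{|\widehat\mu_1-\mu|\ge\epsilon g\}\big]\le2e^{-y/6}\,\mathsf P(A)=o(\delta).$$

**Conclusion.** The event $G^c$ and the exceptional events of Steps 1, 2 and 4 have total probability at most $\delta/(1+\epsilon)+o(\delta)$, which is eventually below $\delta$. Work outside these events.

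If $A$ fails, then (A.4) gives
$$|\widehat\mu-\mu|\le g/2+|\widehat\mu_0-\mu|\le\big(\tfrac12+\sqrt{2\epsilon}+C\epsilon\big)g .$$

If $A$ holds, then $|\widehat\mu_1-\mu|<\epsilon g$. By (A.4), the distance from $\mu$ to $[\widehat\mu_0-g/2,\widehat\mu_0+g/2]$ is at most $(\frac12+(C+2)\epsilon)g$. Projection onto an interval is $1$-Lipschitz, so
$$|\widehat\mu-\mu|\le\big(\tfrac12+(C+3)\epsilon\big)g .$$

Thus $\limsup W(t,\delta)/g(t,\delta)\le1+\mathcal O(\sqrt\epsilon)$. Letting $\epsilon\to0$ completes the proof. □

## References

Azar, Y., Broder, A. Z., Karlin, A. R. and Upfal, E. (1999). Balanced allocations. *SIAM J. Comput.* 29, 180–200.

Bhatt, S., Fang, G., Li, P. and Samorodnitsky, G. (2022). Nearly optimal Catoni's M-estimator for infinite variance. *Proc. ICML*, PMLR 162, 1925–1944.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. Henri Poincaré Probab. Stat.* 48, 1148–1185.

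Chen, P., Jin, X., Li, X. and Xu, L. (2021). A generalized Catoni's M-estimator under finite α-th moment assumption with α ∈ (1,2). *Electron. J. Stat.* 15, 5523–5544.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* 44, 2695–2725.

Duchi, J. and Haque, S. (2024). An information-theoretic lower bound in time-uniform estimation. *Proc. COLT*. arXiv:2402.08794.

Fang, G., Bhatt, S., Li, P. and Samorodnitsky, G. (to appear). Catoni-type confidence sequences under infinite variance. *Statist. Sinica*. doi:10.5705/ss.202024.0249.

Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* 3, 100–118.

Howard, S. R., Ramdas, A., McAuliffe, J. and Sekhon, J. (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.* 49, 1055–1080.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35, 73–101.

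Lesigne, E. and Volný, D. (2001). Large deviations for martingales. *Stochastic Process. Appl.* 96, 143–159.

Lindley, D. V. (1952). The theory of queues with a single server. *Proc. Cambridge Philos. Soc.* 48, 277–289.

Lugosi, G. and Mendelson, S. (2021). Robust multivariate mean estimation: the optimality of trimmed mean. *Ann. Statist.* 49, 393–410.

van Parys, B. P. G. and Zwart, B. (2026). Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the rth absolute moment of a sum of random variables, 1 ≤ r ≤ 2. *Ann. Math. Statist.* 36, 299–303.

Wang, H. and Ramdas, A. (2023). Catoni-style confidence sequences for heavy-tailed mean estimation. *Stochastic Process. Appl.* 163, 168–202.

Wei, C., Stoyanov, J., Chen, Y. and Chen, Z. (2024). Improved Catoni-type confidence sequences for estimating the mean when the variance is infinite. arXiv:2409.04198.

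Whitehouse, J., Chugg, B., Martinez-Taboada, D. and Ramdas, A. (2024). Nonasymptotic heavy-tailed mean estimation in smooth Banach spaces. arXiv:2411.11271.
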